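# A Short Convergence Proof for a Singly Diagonally Implicit Runge-Kutta Method in Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo's LRKOPT method minimizes a function by applying a two-stage Runge-Kutta formula to the linearized gradient system. We give short, self-contained proofs of its two convergence theorems. They rest on one observation: when the Hessian is positive semidefinite, the LRKOPT step is the Levenberg-Marquardt step with each eigencomponent multiplied by a number in $[1,\frac32]$. For a $C^2$ function that is bounded below, a subsequence of the gradients tends to zero if the Hessians at the iterates are positive semidefinite and bounded. Luo's proof uses this bound although his statement omits it, and an example shows that it cannot be dropped. If the iterates converge to a point with positive definite Hessian and the Armijo constant is below $\frac14$, the convergence is q-superlinear. No Lipschitz condition is needed.

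*Mathematics subject classification:* 65K05, 90C30, 65L06.

*Key words:* Runge-Kutta method, Levenberg-Marquardt method, Global convergence, Superlinear convergence.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

and with methods that solve it by following the gradient system

$$\frac{dx}{dt}=-\nabla f(x). \tag{1.2}$$

The linearized backward Euler formula for (1.2), with time step $1/\lambda$, gives the Levenberg-Marquardt step $-(\lambda I+\nabla^2f)^{-1}\nabla f$. Brown and Bartholomew-Biggs [1] used it in their IMPBOT method, and Higham [4] proved global and superlinear convergence for a method that controls $\lambda$ directly. Kanzow and Steck [5] gave a global analysis of such steps for bounded, possibly indefinite, Hessian approximations. Luo [6] replaced the Euler formula by a second order singly diagonally implicit Runge-Kutta formula and obtained the LRKOPT method. A related Rosenbrock method with trust region control was studied in [7].

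The main results of [6] are a global convergence theorem (Theorem 3.3 there) and a superlinear convergence theorem (Theorem 3.5 there). The original proofs are the only ones we know. The global proof uses two lemmas on the monotonicity and limiting direction of the step, and treats bounded and unbounded $\lambda_k$ separately. The local proof needs a further spectral computation and the Dennis-Moré theorem.

We replace these ingredients by a single comparison with the Levenberg-Marquardt step, which follows from the identity

$$(\lambda+\mu)(\lambda+r^2\mu)=(\lambda+r\mu)^2+(1-r)^2\lambda\mu. \tag{1.3}$$

Together with Taylor's formula, the comparison gives one acceptance criterion that serves both theorems.

The other devices are known, and we prove what we use. Bounding $\lambda_k$ by an acceptance threshold is standard in trust region theory (see [3], and Lemma 3 of [8] for a recent instance). The argument that gradients bounded away from zero force summable steps appears in the proof of Theorem 3.4 of [5], where it relies on a descent safeguard that LRKOPT does not have. Obtaining superlinear convergence from $\lambda_k\to0$ is also the plan of [4, 6].

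One hypothesis needs comment. As printed, the global theorem of [6] places the iterates in a closed convex set $B$ that is not required to be bounded. Its proof, however, uses bounds on the gradients and Hessians at the iterates (see (3.13) and (3.21) there), and the printed statement is false without some such assumption. We assume only the bound on the Hessians. This covers the theorem whether one takes $B$ to be bounded or adopts the bounds used in its proof.

Section 2 recalls the method, Section 3 proves both theorems, and Section 4 gives the counterexample. We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

## 2. The LRKOPT Method

Let $r=1+\frac{\sqrt2}{2}$ or $r=1-\frac{\sqrt2}{2}$. Both values satisfy

$$(1-r)^2=\tfrac12,\qquad r\ge\tfrac14. \tag{2.1}$$

These are the conditions for L-stability and B-stability used in [6], and they are all we need to know about $r$. Write $g_k=\nabla f(x_k)$ and $G_k=\nabla^2f(x_k)$.

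**Algorithm 2.1.** *The LRKOPT Method (Luo [6])*

**Step 0.** Choose $x_1\in R^n$, $\lambda_1>0$ and $0<\alpha<1$. Put $k=1$.

**Step 1.** If $\lambda_kI+rG_k\succ0$, compute $s_k=\frac12(K_1+K_2)$ from

$$(\lambda_kI+rG_k)K_1=-g_k,\qquad (\lambda_kI+rG_k)K_2=-g_k-(1-2r)G_kK_1. \tag{2.2}$$

**Step 2.** Call iteration $k$ *accepted* if $\lambda_kI+rG_k\succ0$ and

$$f(x_k+s_k)\le f(x_k)+\alpha g_k^Ts_k. \tag{2.3}$$

In that case put $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\lambda_k/2$. If it is not accepted, put $x_{k+1}=x_k$ and $\lambda_{k+1}=4\lambda_k$.

**Step 3.** Replace $k$ by $k+1$ and return to Step 1.

The choices in [6] are $\alpha=10^{-4}$ and $\lambda_1=\min\{\|g_1\|,10\}$. We omit the stopping test because the theorems concern infinite runs. Since $\lambda_1$ is arbitrary, every tail of a run is again a run.

By (2.1) we have $2r-\frac12=r^2$. Eliminating $K_1$ and $K_2$ from (2.2) therefore gives $s_k=-P_kg_k$, where

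$$\begin{aligned}P_k&=(\lambda_kI+rG_k)^{-1}-(\tfrac12-r)G_k(\lambda_kI+rG_k)^{-2}\\&=(\lambda_kI+r^2G_k)(\lambda_kI+rG_k)^{-2}.\end{aligned} \tag{2.4}$$

## 3. Analysis of the LRKOPT Method

Throughout this section $\{x_k\}$ is generated by Algorithm 2.1, $S$ is the set of accepted iterations, and

$$A_k=\lambda_kI+G_k,\qquad d_k=-g_k^Ts_k,\qquad \kappa=\tfrac43(1-\alpha).$$

We begin with the comparison and the acceptance criterion.

**Lemma 3.1.** *If $G_k\succeq0$, then*

$$A_k^{-1}\preceq P_k\preceq\tfrac32A_k^{-1}, \tag{3.1}$$

*and consequently*

$$d_k\ge\frac{\|g_k\|^2}{\|A_k\|},\qquad d_k\ge\tfrac23s_k^TA_ks_k,\qquad \|s_k\|\le\tfrac32\|A_k^{-1}\|\,\|g_k\|. \tag{3.2}$$

*If, in addition, $f$ is $C^2$ near the segment $[x_k,x_k+s_k]$ and $\nabla^2f\preceq\kappa A_k$ on that segment, then $k\in S$.*

*Proof.* In an orthonormal eigenbasis of $G_k$, both $A_k$ and $P_k$ are diagonal. Write $\lambda=\lambda_k$. By (2.4), (1.3) and (2.1), the entry of $A_kP_k$ belonging to an eigenvalue $\mu\ge0$ is

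$$\frac{(\lambda+\mu)(\lambda+r^2\mu)}{(\lambda+r\mu)^2}=1+\frac{\lambda\mu}{2(\lambda+r\mu)^2}.$$

This lies in $[1,\frac32]$, because $(\lambda+r\mu)^2\ge4r\lambda\mu\ge\lambda\mu$. Hence (3.1) holds. Then (3.2) follows from $s_k=-P_kg_k$ and $d_k=g_k^TP_kg_k=s_k^TP_k^{-1}s_k$. Finally, by Taylor's formula there is a point $\xi$ of the segment with

$$f(x_k+s_k)-f(x_k)=-d_k+\tfrac12s_k^T\nabla^2f(\xi)s_k\le-d_k+\tfrac34\kappa d_k=-\alpha d_k.\qquad\square$$

When all $G_k\succeq0$, the numbers $d_k$ are nonnegative, and summing (2.3) gives

$$\alpha\sum_{k\in S}d_k\le f(x_1)-\inf_kf(x_k). \tag{3.3}$$

**Lemma 3.2.** *Let $f$ be $C^2$ on an open set $D$. If all $x_k$ lie in a compact set $C\subset D$ and all $G_k\succeq0$, then $g_k\to0$.*

*Proof.* Choose $\rho>0$ such that the closed $\rho$-neighborhood of $C$ lies in $D$, and let $L>0$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$ on that neighborhood. Put $\Lambda=\max\{3L/(2\rho),\,L/\kappa\}$. If $\lambda_k\ge\Lambda$, then $\|s_k\|\le\rho$ by (3.2), and $LI\preceq\kappa A_k$, so $k\in S$ by Lemma 3.1. Hence $\lambda_k\le W:=\max\{\lambda_1,4\Lambda\}$ for all $k$. In particular $S$ is infinite.

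By (3.2) and (3.3),

$$\sum_{k\in S}\|g_k\|^2\le(W+L)\sum_{k\in S}d_k<\infty.$$

So $g_k\to0$ along $S$. The gradient at a rejected iteration equals the gradient at the next accepted one, so the whole sequence tends to zero. $\square$

We can now prove global convergence.

**Theorem 3.3.** *Let $f:R^n\to R$ be $C^2$ and bounded below. If $0\preceq G_k\preceq MI$ for some $M>0$ and all $k$, then*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.$$

*If the iterates are bounded, the upper bound on $G_k$ holds automatically and $\nabla f(x_k)\to0$.*

*Proof.* The last assertion follows from the continuity of $\nabla^2f$ and Lemma 3.2. For the first, suppose that $\|g_k\|\ge\delta>0$ for all large $k$. For such $k$, (3.2) gives

$$d_k\ge\frac{\delta^2}{\lambda_k+M},\qquad d_k\ge\tfrac23\lambda_k\|s_k\|^2.$$

By (3.3) we have $\sum_{k\in S}d_k<\infty$, so the first inequality forces $\lambda_k\ge M$ for all but finitely many $k\in S$. For these $k$, multiplying the two inequalities gives $d_k^2\ge\delta^2\|s_k\|^2/3$. Thus $\sum_{k\in S}\|s_k\|<\infty$, and the iterates are bounded. Lemma 3.2 now gives $g_k\to0$, a contradiction. $\square$

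The same two lemmas give the local result. The Lipschitz continuity of $\nabla^2f$ assumed in [6] is not required.

**Theorem 3.4.** *Let $f:R^n\to R$ be $C^2$ on an open set $D$, and let $0<\alpha<\frac14$. If $x_k\to x^\star\in D$ and $G^\star=\nabla^2f(x^\star)$ is positive definite, then $\nabla f(x^\star)=0$ and the convergence is q-superlinear:*

$$\|x_{k+1}-x^\star\|=o(\|x_k-x^\star\|).$$

*Proof.* After discarding finitely many iterations, we may assume that all $x_k$ lie in a closed ball contained in $D$ and that $G_k\succeq mI$ for some $m>0$. Lemma 3.2 gives $g_k\to0$. Hence $\nabla f(x^\star)=0$, and $\|s_k\|\le3\|g_k\|/(2m)\to0$ by (3.2).

Since $\kappa>1$, we have, uniformly for $\xi\in[x_k,x_k+s_k]$,

$$\kappa A_k-\nabla^2f(\xi)\succeq\kappa G_k-\nabla^2f(\xi)\longrightarrow(\kappa-1)G^\star\succ0.$$

By Lemma 3.1 every sufficiently late iteration is accepted. Therefore $\lambda_k\to0$, and (2.4) shows that $P_k\to(G^\star)^{-1}$. With $e_k=x_k-x^\star$ we have $g_k=G^\star e_k+o(\|e_k\|)$, and so

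$$e_{k+1}=e_k-P_kg_k=(I-P_kG^\star)e_k+o(\|e_k\|)=o(\|e_k\|).\qquad\square$$

## 4. A Counterexample

The proofs above do not depend on this section. Its purpose is to show that the bound $M$ cannot be removed from Theorem 3.3. We use the familiar technique of prescribing a run first and then fitting a function to it (see, for example, [2]).

**Proposition 4.1.** *For either value of $r$ and any $0<\alpha<1$, there is a nonnegative $f\in C^\infty(R^2)$ for which Algorithm 2.1, started at $x_1=0$ with $\lambda_1=\min\{\|g_1\|,10\}$, has $G_k\succ0$ and $\|g_k\|\ge10$ for all $k$.*

*Proof.* Prescribe

$$\lambda_k=10\cdot2^{1-k},\qquad g_k=-(\lambda_k,10)^T,\qquad G_k=\mathrm{diag}(\lambda_k,1/\lambda_k).$$

Define $P_k$ by (2.4), and put $s_k=-P_kg_k$, $d_k=-g_k^Ts_k$ and $x_{k+1}=x_k+s_k$. The matrix $P_k$ is diagonal, and $A_k=\mathrm{diag}(2\lambda_k,\lambda_k+1/\lambda_k)$. By the purely algebraic inequality (3.1), the first coordinate of $s_k$ is at least $\frac12$, and

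$$0<d_k\le\tfrac32g_k^TA_k^{-1}g_k\le151\lambda_k.$$

Hence $c_k=\sum_{j\ge k}d_j$ is finite and positive. The quadratic

$$q_k(x)=c_k+g_k^T(x-x_k)+\tfrac12(x-x_k)^TG_k(x-x_k)$$

is positive on some ball about $x_k$ of radius at most $\frac15$. These balls are disjoint, and a bounded set meets only finitely many of them. Choose a smooth function $\chi_k\ge0$ that is supported in the $k$th ball and equals $1$ near $x_k$. Then $f=\sum_k\chi_kq_k$ is smooth and nonnegative, and it has value $c_k$, gradient $g_k$ and Hessian $G_k$ at $x_k$.

We have $\lambda_1=10=\min\{\|g_1\|,10\}$ and

$$f(x_k+s_k)=c_{k+1}=f(x_k)-d_k\le f(x_k)-\alpha d_k.$$

By induction every iteration is accepted, and the algorithm produces the prescribed run. $\square$

With $B=R^2$, this run satisfies every printed hypothesis of Theorem 3.3 of [6], but not its conclusion. That theorem must therefore be read with a boundedness assumption, such as the one its proof makes, and in that form it is contained in Theorem 3.3 above.

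## References

[1] A.A. Brown and M.C. Bartholomew-Biggs, Some effective methods for unconstrained optimization based on the solution of systems of ordinary differential equations, *J. Optim. Theory Appl.*, **62** (1989), 211-224.

[2] C. Cartis, N.I.M. Gould and Ph.L. Toint, Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization, arXiv:1709.07180, (2017).

[3] A.R. Conn, N.I.M. Gould and Ph.L. Toint, Trust-Region Methods, SIAM, Philadelphia, (2000).

[4] D.J. Higham, Trust region algorithms and timestep selection, *SIAM J. Numer. Anal.*, **37** (1999), 194-210.

[5] C. Kanzow and D. Steck, Regularization of limited memory quasi-Newton methods for large-scale nonconvex minimization, *Math. Program. Comput.*, **15** (2023), 417-444. Theorem numbers refer to arXiv:1911.04584.

[6] X.-L. Luo, Singly diagonally implicit Runge-Kutta methods combining line search techniques for unconstrained optimization, *J. Comput. Math.*, **23** (2005), 153-164.

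[7] X.-L. Luo, C.T. Kelley, L.-Z. Liao and H.W. Tam, Combining trust-region techniques and Rosenbrock methods to compute stationary points, *J. Optim. Theory Appl.*, **140** (2009), 265-286.

[8] X.-L. Luo, H. Xiao, J.-H. Lv and S. Zhang, Explicit pseudo-transient continuation and the trust-region updating strategy for unconstrained optimization, arXiv:2012.14808.
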